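\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\IK}{\operatorname{int}(C_\infty^*)}

\begin{document}
\title{Paraboloids and the open-loop Frank--Wolfe algorithm\\ on non-compact convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira and Sosa showed that the Frank--Wolfe algorithm can be used on an unbounded closed convex set when the gradient of the objective is Lipschitz continuous and lies in the interior of the dual asymptotic cone. Their step size enforces descent. We ask on which sets the usual step size $2/(k+2)$, or any other open-loop rule, solves every convex problem of their class. For sets without boundary half-lines, we prove that this happens if and only if the set is contained in a paraboloid. The same criterion holds for all line-free sets if the linear subproblems are solved with positive tolerances, however small. For objectives with bounded gradient, the criterion becomes that the asymptotic cone has dimension at most one. When a criterion fails, the iterates can tend to infinity faster than any prescribed sequence. We also classify all planar sets for exactly solved subproblems, and we give examples of divergence with the log-sum-exp function and with strongly convex functions.
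\end{abstract}

\section{Introduction}

The {\it Frank--Wolfe algorithm} \cite{FW} minimizes a smooth convex function $f$ over a convex set $C$ by moving toward a minimizer of the linearization of $f$. Its step sizes are often fixed in advance. Such {\it open-loop} rules go back to Dunn and Harshbarger \cite{DH} and need neither function values nor a Lipschitz constant. On a compact set, the rule $2/(k+2)$ gives the rate $O(1/k)$, even with approximately solved subproblems \cite{Jaggi}. Ferreira and Sosa \cite{FS} replaced compactness by the condition $\nabla f(x)\in\IK$ for all $x\in C$, where $C_\infty^*$ is the dual of the asymptotic cone, and analyzed a step size that decreases $f$. Asymptotic cones were later used for multiobjective problems in \cite{CZTY}. Other treatments of unbounded sets change the subproblem, either by splitting off a subspace \cite{WLM} or by intersecting $C$ with a compact set \cite{DLU}.

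Our aim is to find the sets on which the unmodified open-loop algorithm solves every convex problem in the class of \cite{FS}. Some restriction is needed: for a function and a set that are both listed as examples in \cite{FS}, the rule $2/(k+2)$ produces a fourth iterate of norm greater than $10^{8000}$ (Example~\ref{ex:lse}). Suppose that $C$ contains no line, and that either its relative boundary contains no half-line or the subproblems are solved with positive tolerances. Theorem~\ref{th:main} states that, for every open-loop rule,
\begin{itemize}
\item all convex problems of the class are solved if and only if {\it $C$ lies in a paraboloid};
\item all those with bounded gradient are solved if and only if $\dim C_\infty\le 1$.
\end{itemize}

The closest earlier result we know is due to Sun and Bach \cite{SB}. They minimize $\varphi(u)+h(u)$, where $\varphi$ is smooth and $h$ is a function of a gauge with at least quadratic growth, and obtain the rate $O(1/k)$ with open-loop steps without assuming bounded iterates. They also observe that subquadratic powers may lead to divergence. Their method is the Frank--Wolfe algorithm on the epigraph of $h$ with the objective $\varphi(u)+t$, which is linear along the recession direction. We allow all convex objectives of the class, all open-loop rules and all pointed asymptotic cones, and our conditions are necessary as well as sufficient. Our counterexamples differ from those of Bolte, Combettes and Pauwels \cite{BCP}, in which $C$ is compact and the function values converge.

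Section~\ref{sec:pre} collects the tools we need. Section~\ref{sec:alg} states the algorithm. Its subsections treat well-definedness, convergence, divergence, and the resulting characterizations, in this order. Examples are given in Section~\ref{sec:ex} and final comments in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

We use standard facts from convex analysis \cite{Rock}. {\it Throughout, $C\subset\R^n$ is nonempty, closed and convex, and contains no line.} Its {\it asymptotic cone} is $C_\infty:=\{d:\ C+\R_+d\subset C\}$. If $x_j\in C$ and $\|x_j\|\to\infty$, then every cluster point of $x_j/\|x_j\|$ lies in $C_\infty$. The interior of the dual cone is
$$
\IK=\{g\in\R^n:\ g^Td>0\ \text{ for all } d\in C_\infty\setminus\{0\}\}.
$$
The absence of lines is exactly what makes this set nonempty. A {\it boundary half-line} of $C$ is a half-line contained in the relative boundary of $C$. Recall that the minimizers over $C$ of a linear function that is not constant on $C$ lie in the relative boundary.

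\begin{definition}
The set $C$ is {\it parabolic} if there are a unit vector $d$ and $\beta>0$ such that
\begin{equation}\label{eq:par}
\|x\|\le d^Tx+\beta,\qquad \forall~x\in C.
\end{equation}
\end{definition}

Inequality \eqref{eq:par} describes the solid paraboloid $\|x-(d^Tx)d\|^2\le 2\beta d^Tx+\beta^2$. Compact sets are parabolic. The property is preserved by translations, by adding a ball, and by passing to closed convex subsets. An unbounded parabolic set has $C_\infty=\R_+d$.

\begin{lemma}\label{le:coer}
If $Q\subset\IK$ is compact, then there are $c,c'>0$ such that $g^Tx\ge c\|x\|-c'$ for all $g\in Q$ and $x\in C$.
\end{lemma}
\begin{proof}
Otherwise, there are $g_j\in Q$ and $x_j\in C$ with $g_j^Tx_j<\|x_j\|/j-j$. Then $\|x_j\|\to\infty$. Dividing by $\|x_j\|$ and passing to a subsequence gives $g\in Q$ and a unit vector $d\in C_\infty$ with $g^Td\le0$, a contradiction.
\end{proof}

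The next lemma is the Baillon--Haddad inequality on a convex set; see \cite{PV}.

\begin{lemma}\label{le:bh}
Let $\operatorname{int}C\ne\varnothing$, and let $f:\R^n\to\R$ be continuously differentiable. If $f$ is convex on $C$ and $\nabla f$ is $L$-Lipschitz on $C$, then
$$
\|\nabla f(x)-\nabla f(y)\|^2\le L(\nabla f(x)-\nabla f(y))^T(x-y),\qquad\forall~x,y\in C.
$$
\end{lemma}
\begin{proof}
By continuity, we may take $x,y\in\operatorname{int}C$. By mollification, we may take $f$ of class $C^2$ near $[x,y]$. Then $\nabla f(x)-\nabla f(y)=A(x-y)$, where $A$ is the average of the Hessian over $[x,y]$. Since $0\preceq A\preceq L{\rm I}$, we have $A^2\preceq LA$.
\end{proof}

We also need the following properties of the Moreau envelope \cite{Moreau}.

\begin{lemma}\label{le:moreau}
Let $F:\R^n\to\R$ be convex and $f(x):=\min_y\{F(y)+\|x-y\|^2/2\}$. Then $f$ is convex and differentiable, $\nabla f$ is $1$-Lipschitz, and $g=\nabla f(x)$ if and only if $g\in\partial F(x-g)$.
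\end{lemma}

\section{Open-loop Frank--Wolfe algorithm}\label{sec:alg}

We consider the problem of minimizing $f$ over $C$, with optimal value $f^*$. A continuously differentiable function $f:\R^n\to\R$ is called {\it admissible} if it is convex on $C$ and satisfies the two conditions of \cite{FS}:
\begin{itemize}
\item[{\bf (A)}] $\nabla f$ is Lipschitz continuous on $C$, with a constant $L>0$;
\item[{\bf (B)}] $\nabla f(C)\subset\IK$.
\end{itemize}
{\it We fix step sizes $\lambda_k\in(0,1]$ and tolerances $\eps_k\ge0$ such that}
$$
\lambda_k\to0,\qquad \sum_{k}\lambda_k=\infty,\qquad \eps_k\to0,
$$
and we put $\bar\eps:=\sup_k\eps_k$. The oracle is called {\it exact} if $\bar\eps=0$.

\bigskip\hrule
\begin{algorithm}\label{alg}
{\bf Open-loop Frank--Wolfe method}
\begin{description}
\item[0.] Take $x^0\in C$ and $k=0$.
\item[1.] Obtain from the oracle a point $p^k\in C$ with $\nabla f(x^k)^Tp^k\le\min_{p\in C}\nabla f(x^k)^Tp+\eps_k$.
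\item[2.] Put $x^{k+1}:=(1-\lambda_k)x^k+\lambda_kp^k$, increase $k$ by one, and return to step {\bf 1}.
\end{description}
\end{algorithm}
\hrule\bigskip

A {\it run} is any sequence $(x^k)$ that Algorithm~\ref{alg} can generate.

\subsection{Well-definedness}

The following proposition shows that runs exist, and that the only issue is whether they are bounded. For an exact oracle, item (ii) is proved in \cite{FS}. Item (iii) is the classical argument of \cite{DH,Jaggi}.

\begin{proposition}\label{pr:wd}
Let $f$ be admissible.
\begin{description}
\item[(i)] There are $c,c'>0$ with $f(x)\ge c\|x\|-c'$ on $C$. In particular, $f^*$ is attained.
\item[(ii)] The minimum in step {\bf 1} is attained. For every bounded $D\subset C$, there is a bounded set that contains $p^k$ and $x^{k+1}$ whenever $x^k\in D$.
\item[(iii)] A run is bounded if and only if $f(x^k)\to f^*$. If it is bounded, $\lambda_k=2/(k+2)$ and $\eps_k=O(1/k)$, then $f(x^k)-f^*=O(1/k)$.
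\end{description}
\end{proposition}
\begin{proof}
For (i), fix $\bar x\in C$ and apply Lemma~\ref{le:coer} to the right side of $f(x)\ge f(\bar x)+\nabla f(\bar x)^T(x-\bar x)$. The same lemma gives attainment in (ii). With $Q=\nabla f(\overline D)$, it also gives $c\|p^k\|-c'\le\nabla f(x^k)^Tx^k+\bar\eps$ for $x^k\in D$, which proves the rest of (ii).

If $f(x^k)\to f^*$, then the run is bounded by (i). Conversely, for a bounded run, $\sigma:=\sup_k\|p^k-x^k\|$ is finite by (ii). By convexity and {\bf (A)}, the numbers $a_k:=f(x^k)-f^*$ satisfy
$$
a_{k+1}\le(1-\lambda_k)a_k+\lambda_k\left(\eps_k+L\sigma^2\lambda_k/2\right).
$$
For each $\delta>0$, we thus have $a_{k+1}-\delta\le(1-\lambda_k)(a_k-\delta)$ for large $k$. Hence $\limsup a_k\le\delta$, and so $a_k\to0$. Under the last assumptions of (iii), the recursion gives $(k+1)(k+2)a_{k+1}\le k(k+1)a_k+O(1)$, and the rate follows by summation.
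\end{proof}

\subsection{Asymptotic convergence analysis}

We begin with two classes of objectives for which only the asymptotic cone matters.

\begin{theorem}\label{th:ray}
Let $\dim C_\infty\le1$ and let $f$ be admissible. If $\nabla f$ is bounded on $C$, or if $f$ is strongly convex on $C$, then every run is bounded.
\end{theorem}
\begin{proof}
We may assume that $C_\infty=\R_+d$ with $\|d\|=1$. In the first case, $\nabla f(x)^T(x-x^0)\ge f(x)-f(x^0)$ grows at least linearly in $\|x\|$, and $\nabla f$ is bounded. In the second case, this quantity grows at least quadratically, and $\|\nabla f(x)\|$ grows at most linearly. In both cases, $\|\nabla f(x)\|$ and the cosine of the angle between $\nabla f(x)$ and $x-x^0$ are bounded below by a positive constant for large $x\in C$. Moreover, $(x-x^0)/\|x-x^0\|\to d$ as $\|x\|\to\infty$ in $C$. Using {\bf (B)} on the remaining compact part of $C$, we find $\theta>0$ such that
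$$
\|\nabla f(x)\|\ge\theta,\qquad \nabla f(x)/\|\nabla f(x)\|\in Q:=\{g:\ \|g\|=1,\ g^Td\ge\theta\},\qquad\forall~x\in C.
$$
Thus each $p^k$ satisfies $g^Tp^k\le\|x^0\|+\bar\eps/\theta$ for some $g\in Q$. By Lemma~\ref{le:coer}, $(p^k)$ is bounded, and hence so is $(x^k)$.
\end{proof}

{\it For the next three lemmas, $C$ is unbounded and satisfies \eqref{eq:par}, and $f$ is any admissible function.} We translate $C$ so that $0$ minimizes $d^Tx$ over $C$, and we normalize $f(0)=0$. Replacing $\R^n$ by the span of $C$ affects neither admissibility nor the runs, so we also assume that $\operatorname{int}C\neq\varnothing$. Put $t(x):=d^Tx$ and $u(x):=x-t(x)d$. Then $\R_+d\subset C$, and there is $\alpha>0$ such that
\begin{equation}\label{eq:al}
t(x)\ge0,\qquad\|u(x)\|^2\le\alpha(t(x)+1),\qquad\forall~x\in C.
\end{equation}
Since $0\in C$, every run satisfies $\nabla f(x^k)^Tp^k\le\bar\eps$. The function $s\mapsto\nabla f(sd)^Td$ is positive and nondecreasing on $\R_+$, and we define
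$$
\gamma:=\lim_{s\to\infty}\nabla f(sd)^Td\in(0,\infty].
$$

\begin{lemma}\label{le:gam}
Suppose that $\gamma<\infty$. The following assertions hold, where $o(\cdot)$ refers to $t(x)\to\infty$ with $x\in C$.
\begin{description}
\item[(i)] $\|\nabla f(x)\|\le L\|u(x)\|+o(\sqrt{t(x)})$. Hence $\|\nabla f(x)\|\le c_1\sqrt{t(x)+1}$ on $C$ for some $c_1>0$.
\item[(ii)] $0<\nabla f(x)^Td\le\gamma$ for all $x\in C$.
\item[(iii)] $-o(t(x))\le f(x)-\gamma t(x)\le\frac L2\|u(x)\|^2+o(t(x))$.
\end{description}
\end{lemma}
\begin{proof}
For $s\ge r\ge0$, Lemma~\ref{le:bh} gives $\|\nabla f(sd)-\nabla f(rd)\|^2\le Ls(\gamma-\nabla f(rd)^Td)$. Dividing by $s$, and letting first $s$ and then $r$ tend to infinity, we obtain $\|\nabla f(sd)\|=o(\sqrt s)$. Now (i) follows from {\bf (A)} and \eqref{eq:al}. The first inequality in (ii) is {\bf (B)}. For the second, let $s\to\infty$ in $(\nabla f(sd)-\nabla f(x))^T(d-x/s)\ge0$. Finally, with $t=t(x)$,
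$$
0\le f(x)-f(td)-\nabla f(td)^Tu(x)\le\tfrac L2\|u(x)\|^2 .
$$
As $f(td)=\gamma t+o(t)$ and $\nabla f(td)^Tu(x)=o(\sqrt t)\,O(\sqrt t)$, this proves (iii).
\end{proof}

At distant points that are relatively close to the axis, the oracle points downward.

\begin{lemma}\label{le:thin}
Let $x_j,p_j\in C$ satisfy $t(x_j)\to\infty$ and $\nabla f(x_j)^Tp_j\le\bar\eps$. If $\gamma=\infty$, or if $\|u(x_j)\|^2=o(t(x_j))$, then $t(p_j)\le t(x_j)$ for all large $j$.
\end{lemma}
\begin{proof}
Write $t_j=t(x_j)$, $g_j=\nabla f(x_j)$, $\eta_j=g_j^Td$ and $S_j=g_j^Tx_j$. Then $S_j\ge f(x_j)$ by convexity, and $\eta_jt_j=S_j-g_j^Tu(x_j)$. We claim that
\begin{equation}\label{eq:eta}
\liminf_{j\to\infty}\eta_j>0,\qquad\|g_j\|=o(\eta_j\sqrt{t_j}).
\end{equation}
If $\gamma<\infty$, then Lemma~\ref{le:gam} gives $\|g_j\|=o(\sqrt{t_j})$ and $\eta_jt_j\ge\gamma t_j-o(t_j)$, which imply \eqref{eq:eta}.

Let $\gamma=\infty$. The gradient inequality at $sd$ and \eqref{eq:al} give $\liminf f(x_j)/t_j\ge\nabla f(sd)^Td$ for every $s\geq 0$. Hence $S_j/t_j\to\infty$. Lemma~\ref{le:bh} gives $\|g_j-\nabla f(0)\|^2\le LS_j+O(t_j)$, so $\|g_j\|=O(\sqrt{S_j})$. Therefore $\eta_jt_j=S_j+O(\sqrt{S_jt_j})=(1+o(1))S_j$, and \eqref{eq:eta} follows again.

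If $t(p_j)>t_j$ along a subsequence, then \eqref{eq:eta} yields, along this subsequence,
$$
\eta_jt(p_j)\le\bar\eps+\|g_j\|\sqrt{\alpha(t(p_j)+1)}=o(\eta_jt(p_j)),
$$
which is impossible.
\end{proof}

It remains to show that distant iterates are relatively close to the axis when $\gamma<\infty$. The usual descent estimate does not suffice: its error term is quadratic in the length of the step, whereas $f$ grows only linearly on $C$. We use instead a Lyapunov function that evaluates $f$ at a slightly contracted point. Put
$$
\kappa:=\frac{\gamma}{2\alpha},\qquad\theta:=\frac{\kappa}{2\kappa+L},\qquad M:=1+\frac3\theta .
$$

\begin{lemma}\label{le:lyap}
Let $\gamma<\infty$ and $\delta>0$. There are $\rho\in[1/2,1)$, $\bar\lambda\in(0,1/2]$ and $T\ge1$ such that
$$
U(x):=\frac{f(\rho x)}{\rho}-(\gamma+M\delta)\,t(x)+\kappa\|u(x)\|^2
$$
has the following properties at every $x\in C$ with $t(x)\ge T$.
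\begin{description}
\item[(i)] $U(x)\ge\kappa\|u(x)\|^2-(M+1)\delta\,t(x)$.
\item[(ii)] If $p\in C$, $\nabla f(x)^Tp\le\bar\eps$ and $0<\lambda\le\bar\lambda$, then $U((1-\lambda)x+\lambda p)\le(1-(1+\theta)\lambda)\,U(x)$.
\end{description}
\end{lemma}
\begin{proof}
Choose first $N\ge1$ and then $\omega\in(0,1/2]$ such that
\begin{equation}\label{eq:const}
\frac{c_1\sqrt{6\alpha}+2\gamma}{\sqrt N}\le2\delta,\qquad
8L\alpha N\omega+\sqrt{8L\alpha N\omega(2L\alpha\omega+\gamma)}\le\delta .
\end{equation}
Set $\rho:=1-\omega$ and $\bar\lambda:=\min\{\omega/(2N),\,\delta/(3\alpha\kappa)\}$. We abbreviate $t=t(x)$, $u=u(x)$, $t'=t(p)$ and $u'=u(p)$. By Lemma~\ref{le:gam}(iii), applied at $\rho x$, there is $T\ge\max\{1,(\bar\eps+\gamma)/\delta\}$ such that $t\ge T$ implies
$$
\kappa\|u\|^2-(M+1)\delta t\le U(x)\le(\kappa+L/2)\|u\|^2-(M-1)\delta t .
$$
The first inequality is (i). The second, multiplied by $\theta$, reads
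\begin{equation}\label{eq:thU}
\theta U(x)\le\tfrac\kappa2\|u\|^2-3\delta t .
\end{equation}

To prove (ii), put $x_+:=(1-\lambda)x+\lambda p$ and $z:=\rho x_+\in C$. We first show that
\begin{equation}\label{eq:E}
E:=\nabla f(z)^Tp-\gamma t'+2\kappa\|u\|\|u'\|-\tfrac\kappa2\|u\|^2\le2\delta(t+t').
\end{equation}
Note that $\|u\|^2\le2\alpha t$, because $t\ge1$.

{\it Case 1: $t'>Nt$.} Here $\|u'\|^2\le2\alpha t'$ and $t(z)+1\le2t+\lambda t'\le3t'/N$. Items (i) and (ii) of Lemma~\ref{le:gam} give
$$
\nabla f(z)^Tp-\gamma t'\le\|\nabla f(z)\|\|u'\|\le c_1\sqrt{6\alpha/N}\;t'.
$$
Also, $2\kappa\|u\|\|u'\|\le2\gamma\sqrt{tt'}\le2\gamma t'/\sqrt N$. Hence \eqref{eq:E} follows from \eqref{eq:const}.

{\it Case 2: $t'\le Nt$.} Here $\|u'\|^2\le2\alpha Nt$. Since $x-z=\omega x+\rho\lambda(x-p)$ and $\lambda\le\omega/(2N)$, we have
$$
\omega t/2\le t(x-z)\le2\omega t,\qquad\|u(x-z)\|\le2\omega\sqrt{2\alpha t}.
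$$
Let $\Delta:=\nabla f(z)-\nabla f(x)$. By Lemma~\ref{le:bh} and Young's inequality,
$$
\frac{\|\Delta\|^2}{L}+(\Delta^Td)\,t(x-z)\le\|\Delta\|\|u(x-z)\|\le\frac{\|\Delta\|^2}{2L}+4L\alpha\omega^2t .
$$
This gives $\Delta^Td\le8L\alpha\omega$. As $\Delta^Td\ge-\gamma$ by Lemma~\ref{le:gam}(ii), it also gives $\|\Delta\|^2\le4L\omega(2L\alpha\omega+\gamma)t$. Thus, by \eqref{eq:const},
$$
\nabla f(z)^Tp=\nabla f(x)^Tp+(\Delta^Td)t'+\Delta^Tu'\le\bar\eps+\delta t .
$$
Moreover, $2\kappa\|u\|\|u'\|-\frac\kappa2\|u\|^2\le2\kappa\|u'\|^2\le\gamma(t'+1)$. Hence $E\le\bar\eps+\gamma+\delta t\le2\delta t$, and \eqref{eq:E} is proved.

Next, convexity and $f(0)=0$ give
$$
f(z)-\lambda\rho\nabla f(z)^Tp\le f((1-\lambda)\rho x)\le(1-\lambda)f(\rho x).
$$
Since $\|u\|^2+\|u'\|^2\le3\alpha(t+t')$ and $3\alpha\kappa\lambda\le\delta$, we also have
$$
\kappa\|u(x_+)\|^2\le\kappa(1-2\lambda)\|u\|^2+2\kappa\lambda\|u\|\|u'\|+\lambda\delta(t+t').
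$$
Combining these two inequalities, and then using \eqref{eq:E} and $M\ge3$, we obtain
\begin{align*}
U(x_+)&\le(1-\lambda)U(x)+\lambda\left[E-\tfrac\kappa2\|u\|^2+\delta(t+t')-M\delta t'\right]\\
&\le(1-\lambda)U(x)+\lambda\left[3\delta t-\tfrac\kappa2\|u\|^2\right].
\end{align*}
Now (ii) follows from \eqref{eq:thU}.
\end{proof}

\begin{theorem}\label{th:par}
If $C$ is parabolic and $f$ is admissible, then every run is bounded.
\end{theorem}
\begin{proof}
We may assume that $C$ is unbounded and normalized as above. By Proposition~\ref{pr:wd}(ii), for each $T$ there is a compact set $B_T\subset C$ such that $x^{k+1}\in B_T$ whenever $t(x^k)\le T$.

Suppose that $\gamma<\infty$. Fix $\delta>0$, and take $U$, $\bar\lambda$ and $T$ from Lemma~\ref{le:lyap}. Whenever $\lambda_k\le\bar\lambda$, we have $U(x^{k+1})\le\max\{U(x^k),\,0,\,\max_{B_T}U\}$. Hence $(U(x^k))$ is bounded above. By Lemma~\ref{le:lyap}(i), there is a constant $c_\delta$ such that
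$$
\kappa\|u(x^k)\|^2\le(M+1)\delta\,t(x^k)+c_\delta,\qquad k=0,1,\ldots.
$$
The constants $\kappa$ and $M$ do not depend on $\delta$. Therefore $\|u(x^k)\|^2=o(t(x^k))$ along every subsequence with $t(x^k)\to\infty$.

Whether or not $\gamma$ is finite, Lemma~\ref{le:thin} now applies to every such subsequence. Hence there is $T'$ such that $t(x^k)>T'$ implies $t(p^k)\le t(x^k)$. It follows that $t(x^{k+1})\le\max\{t(x^k),\,\max_{B_{T'}}t\}$ for all $k$, and the run is bounded by \eqref{eq:al}.
\end{proof}

\subsection{Divergence analysis}

We now prove converses to Theorems~\ref{th:ray} and \ref{th:par} under the following condition:
\begin{itemize}
\item[{\bf (H)}] $C$ has no boundary half-line, or $\eps_k>0$ for all $k$.
\end{itemize}
{\it In this subsection, $x^0\in C$ and a sequence of positive numbers $(\Gamma_k)_{k\ge1}$ are arbitrary.} The functions we construct are convex and have Lipschitz gradient on all of $\R^n$, and all their gradients lie in $\IK$.

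\begin{theorem}\label{th:div2}
Assume {\bf (H)} and $\dim C_\infty\ge2$. There are an admissible $f$ with bounded gradient and a run starting at $x^0$ such that $\|x^k\|\ge\Gamma_k$ for all $k\ge1$. If the oracle is exact, then every run starting at $x^0$ has this property.
\end{theorem}
\begin{proof}
Fix $a\in\IK$. The set $B:=\{d\in C_\infty:\ a^Td=1\}$ is compact and has more than one point. Take a linear function that is not constant on $B$, rescale it, and add a multiple of $a$. This gives a vector $b$ such that $b^Td$ has maximum $1$ and minimum $-1$ on $B$, attained at $d_+$ and $d_-$, say. Then $g_\theta:=a+\theta b\in\IK$ for $|\theta|<1$. Put $s(x):=b^T(x-x^0)+1$. After enlarging the $\Gamma_k$, it suffices to obtain $|s(x^k)|\ge\Gamma_k$. We may assume that $\Gamma_k\ge k+1$, and we set $\Gamma_0:=1$.

For $0<|\theta|<1$, let $d_\theta:=d_-$ if $\theta>0$ and $d_\theta:=d_+$ if $\theta<0$, so that $g_\theta^Td_\theta=1-|\theta|$. Every point of
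$$
P_k(\theta):=\operatorname*{argmin}_{p\in C}g_\theta^Tp+\frac{\eps_k}{1-|\theta|}\,d_\theta
$$
is a valid answer of the oracle to the gradient $g_\theta$ at iteration $k$. We claim that, for each $k$,
\begin{equation}\label{eq:esc}
\inf\{|s(p)|:\ p\in P_k(\theta)\}\to\infty\quad\text{as }|\theta|\to1 .
\end{equation}
By symmetry, it suffices to consider $\theta_j\to1$ and $p_j\in P_k(\theta_j)$. We first show that $a^Tp_j\to\infty$. If $\eps_k>0$, this holds because $a^Tx$ is bounded below on $C$ and $a^Td_-=1$. If $\eps_k=0$ and the assertion fails, then $(p_j)$ has a cluster point $q$ by Lemma~\ref{le:coer}, and $q$ minimizes $g_1^Tx$ over $C$. Since $g_1^Td_-=0$ and $g_1^Td_+=2$, the set $q+\R_+d_-$ is a boundary half-line, contrary to {\bf (H)}. Thus $a^Tp_j\to\infty$. As $g_{\theta_j}^Tp_j\le g_{\theta_j}^Tx^0+\eps_k$ is bounded above, we get $b^Tp_j\to-\infty$, which proves \eqref{eq:esc}.

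By \eqref{eq:esc}, there are $0=\vartheta_0<\vartheta_1<\cdots<1$ such that
$$
\lambda_k|s(p)|\ge\Gamma_{k+1}+j+1\qquad\text{whenever }k<j,\quad \vartheta_j\le|\theta|<1,\quad p\in P_k(\theta).
$$
Let $\phi:\R\to(-1,1)$ be the odd function that is affine between consecutive integers and has $\phi(j)=\vartheta_j$ for $j\ge0$. It is increasing and $1$-Lipschitz. Hence
$$
f(x):=a^Tx+\int_0^{s(x)}\phi(r)\,dr
$$
is admissible, and $\nabla f(x)=g_{\phi(s(x))}$ is bounded. Consider a run with $p^k\in P_k(\phi(s(x^k)))$; for an exact oracle, this is no restriction. Suppose that $|s(x^k)|\ge\Gamma_k$, as is the case for $k=0$. Then $j:=\lfloor|s(x^k)|\rfloor>k$ and $|\phi(s(x^k))|\ge\vartheta_j$. Therefore
$$
|s(x^{k+1})|\ge\lambda_k|s(p^k)|-|s(x^k)|\ge\Gamma_{k+1},
$$
and the result follows by induction.
\end{proof}

When $C_\infty$ is a half-line, Theorem~\ref{th:ray} shows that a counterexample must have unbounded gradient and cannot be strongly convex. We first construct the iterates and the gradients, and then interpolate them. The interpolation step is of the kind used in \cite{THG}.

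\begin{theorem}\label{th:div1}
Assume {\bf (H)}, that $\dim C_\infty=1$, and that $C$ is not parabolic. There are an admissible $f$ and a run starting at $x^0$ such that $\|x^k\|\ge\Gamma_k$ for all $k\ge1$.
\end{theorem}
\begin{proof}
After translating $C$ and enlarging the $\Gamma_k$, we may assume that $x^0=0$. Let $C_\infty=\R_+d$ with $\|d\|=1$, and put $t(x):=d^Tx$ and $s_0:=\min_Ct\le0$.

{\it Step 1: the widths of $C$.} For a unit vector $e\perp d$ and $s\ge s_0$, define
$$
w_e(s):=\max\{e^Tx:\ x\in C,\ t(x)\le s\}.
$$
The maximum is over a compact set. Adding a multiple of $d$ to a maximizer, we obtain a maximizer $q_e(s)$ with $t(q_e(s))=s$. The function $w_e$ is concave and nondecreasing, $w_e(0)\ge0$, and $w_e(s)=o(s)$ because $C_\infty=\R_+d$. Let $w_e'$ be its right derivative. For $s>0$ and $x\in C$, we have $e^Tx\le w_e(t(x))\le w_e(s)+w_e'(s)(t(x)-s)$. Hence
\begin{equation}\label{eq:q}
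q_e(s)\in\operatorname*{argmin}_{x\in C}\,(-e+w_e'(s)d)^Tx,\qquad 0\le s\,w_e'(s)\le w_e(s).
\end{equation}
If $w_e(s)^2=O(s)$ held for all vectors of an orthonormal basis of $d^\perp$ and their negatives, then $C$ would be parabolic. We can therefore fix $e$ such that $w:=w_{-e}$ satisfies $\limsup_{s\to\infty}w(s)^2/s=\infty$. Since $w^2$ is locally Lipschitz on $(0,\infty)$, with derivative $2ww'$ almost everywhere, it follows that
\begin{equation}\label{eq:ww}
\limsup_{s\to\infty}w(s)w'(s)=\infty .
\end{equation}
Put $v(x):=e^Tx$, and note that $v$ is not constant on $C$.

{\it Step 2: interpolation.} We shall choose $p^k\in C$, $r_k\ge k+1$ and $\tau_k\in(0,1]$, and set
\begin{gather*}
x^{k+1}:=(1-\lambda_k)x^k+\lambda_kp^k,\qquad g^k:=r_k\big((-1)^{k+1}e+\tau_kd\big),\\
y^k:=x^k-g^k,\qquad\ell_k(y):=(g^k)^Ty-r_k^2 .
\end{gather*}
The choices will have the following properties:
\begin{description}
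\item[(a)] $p^k$ minimizes $(g^k)^Tp$ over $C$ up to $\eps_k$, and $\|x^{k+1}\|\ge\Gamma_{k+1}$;
\item[(b)] $\ell_j(y^j)>\ell_i(y^j)$ for all $i\ne j$.
\end{description}
These properties imply the theorem. Indeed, $\|g^k\|\le2r_k$, so $\ell_k\to-\infty$ uniformly on bounded sets. Thus $F:=\sup_k\ell_k$ is locally a maximum of finitely many $\ell_k$. Its subgradients are convex combinations of the $g^k$, and so they lie in $\IK$. By Lemma~\ref{le:moreau}, the Moreau envelope $f$ of $F$ is admissible. By (b), $g^k\in\partial F(x^k-g^k)$, that is, $\nabla f(x^k)=g^k$. By (a), $(x^k)$ is the required run.

{\it Step 3: the induction.} Let $k$ be even. Suppose that $r_0,\dots,r_k$ and $p^i,\tau_i$ for $i<k$ have been chosen. Suppose also that (a) holds for the indices below $k$, and that (b) holds for $i,j\le k$ with the provisional value $\tau_k=0$. For $k=0$, we take $r_0=1$. We show how to reach the same situation with $k+2$ in place of $k$.

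By \eqref{eq:ww}, we can let $s\to\infty$ along a sequence on which $w(s)w'(s)\to\infty$. All asymptotic notation below refers to this limit, with $k$ fixed. Put $W:=w(s)$, $\sigma:=w'(s)$ and $R:=\sqrt{W/\sigma}$. From $W\sigma\to\infty$ and \eqref{eq:q}, we get
\begin{equation}\label{eq:scales}
\sigma\to0,\qquad R\to\infty,\qquad R/\sigma=o(R^2),\qquad R=o(W),\qquad s\le R^2 .
\end{equation}

{\it Choice of $p^k$ and $\tau_k$.} By continuity, for large $s$ there is $s'\ge1$ with $w_e(s')+\sigma s'=R$, and necessarily $s'\to\infty$. Let $p^k:=q_e(s')$. Then
\begin{equation}\label{eq:pk}
v(p^k)+\sigma t(p^k)=R,\qquad0\le v(p^k)\le R,\qquad0\le t(p^k)\le R/\sigma .
\end{equation}
If $w_e'(s')>0$, let $\tau_k:=w_e'(s')$. Then $p^k$ minimizes $(g^k)^Tp$ exactly, by \eqref{eq:q}. If $w_e'(s')=0$, then $p^k$ maximizes $v$ over $C$, so $p^k+\R_+d$ is a boundary half-line, and {\bf (H)} gives $\eps_k>0$. In this case, let $\tau_k:=\min\{1/s',\,\eps_k/(r_k(s'-s_0))\}$. Then $p^k$ minimizes $(g^k)^Tp$ up to $\eps_k$. In both cases, $\tau_k>0$ and $\tau_k\to0$. Hence the finitely many strict inequalities (b) with $i,j\le k$ remain valid for large $s$, and $g^i$ and $y^i$ stay bounded for $i\le k$.

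{\it The index $k+1$.} Let $\tau_{k+1}:=\sigma$ and $r_{k+1}:=\lambda_kR/3$. By \eqref{eq:pk}, we have $(e+\sigma d)^Tx^{k+1}=3r_{k+1}+O(1)$. Therefore $\|x^{k+1}\|\to\infty$ and
$$
\ell_{k+1}(y^{k+1})=(1+o(1))\,r_{k+1}^2 .
$$
At both $x^{k+1}$ and $y^{k+1}$, we have $v=O(R)$ and $t=O(R/\sigma)=o(R^2)$. Each $\ell_i$ depends only on $v$ and $t$. Thus, for $i\le k$,
$$
\ell_i(y^{k+1})=o(R^2),\qquad\ell_{k+1}(y^i)=O(R)-r_{k+1}^2\to-\infty .
$$
So (b) holds for $i,j\le k+1$ when $s$ is large.

{\it The index $k+2$.} Let $p^{k+1}:=q_{-e}(s)$, which minimizes $(g^{k+1})^Tp$ by \eqref{eq:q}. Let $r_{k+2}:=\lambda_{k+1}W/3$, and provisionally $\tau_{k+2}:=0$. Since $v(p^{k+1})=-W$ and $t(p^{k+1})=s$, \eqref{eq:scales} gives
$$
v(x^{k+2})=-(3+o(1))r_{k+2},\qquad v(y^{k+2})=-(2+o(1))r_{k+2},\qquad t(y^{k+2})=O(R^2).
$$
Therefore $\|x^{k+2}\|\to\infty$ and $\ell_{k+2}(y^{k+2})=(1+o(1))\,r_{k+2}^2$. On the other hand,
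\begin{align*}
\ell_i(y^{k+2})&=O(W+R^2)=o(W^2)&&(i\le k),\\
\ell_{k+1}(y^{k+2})&\le r_{k+1}\,\sigma\,O(R^2)=O(RW)=o(W^2),\\
\ell_{k+2}(y^i)&=O(WR)-r_{k+2}^2\to-\infty&&(i\le k+1),
\end{align*}
while $\ell_i(y^i)$ is bounded below for $i\le k+1$. So (b) holds for $i,j\le k+2$ when $s$ is large. Fixing one sufficiently large $s$ completes the induction.
\end{proof}

\subsection{Characterization of the constraint sets}

We call $C$ {\it safe}, for the given $(\lambda_k)$ and $(\eps_k)$, if $f(x^k)\to f^*$ for every admissible $f$ and every run. The main result is the following.

\begin{theorem}\label{th:main}
Assume {\bf (H)}.
\begin{description}
\item[(i)] The set $C$ is safe if and only if it is parabolic.
\item[(ii)] We have $f(x^k)\to f^*$ for every admissible $f$ with bounded gradient on $C$, and every run, if and only if $\dim C_\infty\le1$.
\end{description}
When the geometric condition in (i) or (ii) holds, the choices $\lambda_k=2/(k+2)$ and $\eps_k=O(1/k)$ give $f(x^k)-f^*=O(1/k)$ on the corresponding class of objectives. When it fails, for every $x^0\in C$ and every sequence $(\Gamma_k)$, some objective of that class has a run with $\|x^k\|\ge\Gamma_k$ for all $k\ge1$.
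\end{theorem}
\begin{proof}
By Proposition~\ref{pr:wd}(iii), only the boundedness of the runs has to be decided. For (i), use Theorems~\ref{th:par}, \ref{th:div2} and \ref{th:div1}, noting that a set that is not parabolic is unbounded. For (ii), use Theorems~\ref{th:ray} and \ref{th:div2}.
\end{proof}

\begin{remark}\label{re:cone}
Condition {\bf (H)} cannot be omitted. Let the oracle be exact and $C=P+K$, where $P$ is parabolic and $K$ is a closed convex cone. By {\bf (B)}, every $p^k$ lies in $P$. A run on $C$ is therefore a run on the closed convex hull of $P\cup\{x^0\}$, which is parabolic. Hence $C$ is safe. In particular, line-free polyhedra are safe for an exact oracle. By Theorem~\ref{th:main}, those with $\dim C_\infty\ge2$ lose this property under any positive tolerances.
\end{remark}

For an exact oracle, the parabolic sets are precisely the sets that remain safe under small perturbations. Let $\mathbb B$ denote the closed unit ball.

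\begin{corollary}\label{co:pert}
Let the oracle be exact, and let $r>0$. Then $C$ is parabolic if and only if every closed convex set $C'$ with $C\subset C'\subset C+r\mathbb B$ is safe.
\end{corollary}
\begin{proof}
If $C$ is parabolic, then so is every such $C'$, and Theorem~\ref{th:par} applies. Conversely, take $a\in\IK$ and $m:=\min_{x\in C}a^Tx$, and define
$$
G(x):=\operatorname{dist}(x,C)+r\exp(m-a^Tx),\qquad C':=\{x:\ G(x)\le r\}.
$$
The function $G$ is convex and $C\subset C'\subset C+r\mathbb B$, so $C'_\infty=C_\infty$. As $G$ decreases strictly along every nonzero direction of $C_\infty$, each half-line in $C'$ meets $\operatorname{int}C'$. Thus $C'$ satisfies {\bf (H)}. If $C'$ is safe, then it is parabolic by Theorem~\ref{th:main}, and so is $C$.
\end{proof}

In the plane, we can also settle the case excluded by {\bf (H)} for an exact oracle.

\begin{theorem}\label{th:plane}
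Let $n=2$ and let the oracle be exact. Then $C$ is safe if and only if it is parabolic or has a boundary half-line.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, we only need to show that a set with a boundary half-line is safe. The algorithm and admissibility are invariant under affine changes of coordinates. We may therefore use coordinates $(\xi,\zeta)$ in which $C\subset\{\xi\ge0\}$ and $C\cap\{\xi=0\}=\R_+d$, where $d=(0,1)$. The function $\psi(\xi):=\min\{\zeta:(\xi,\zeta)\in C\}$ is convex on its domain, and $\psi(0)=0$. By {\bf (B)}, each answer of the oracle has the form $p^k=(\xi_k,\psi(\xi_k))$. By convexity of $\psi$,
\begin{equation}\label{eq:below}
\xi_j\le\xi_k\quad\Longrightarrow\quad p^j=\mu p^k-\nu d\ \text{ for some }\mu\in[0,1],\ \nu\ge0 .
\end{equation}

Call $k$ a record if $\xi_j\le\xi_k$ for all $j<k$. Since $0\in C$, we have $\nabla f(x^k)^Tp^k\le0$. For a record $k$, \eqref{eq:below} then gives $\nabla f(x^k)^Tp^j\le0$ for all $j<k$. Write $x^k$ as a convex combination of $x^0,p^0,\dots,p^{k-1}$, and let $\theta$ be the weight of $x^0$. Then $\nabla f(x^k)^T(x^k-\theta x^0)\le0$, and hence
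$$
f(x^k)\le f(\theta x^0)\le\max\{f(0),f(x^0)\}.
$$
By items (i) and (ii) of Proposition~\ref{pr:wd}, the points $p^k$ with $k$ a record form a bounded set. For every $j$, there is a record $k$ with $\xi_j\le\xi_k$. Thus, for a fixed $a\in\IK$, \eqref{eq:below} shows that $a^Tp^j$ is bounded above. By Lemma~\ref{le:coer}, $(p^j)$ is bounded, and so is the run.
\end{proof}

\section{Examples}\label{sec:ex}

The oracle is exact in this section. The first example shows that divergence does not require a specially constructed objective. Both the function and the set are taken from \cite[Section~4]{FS}.

\begin{example}\label{ex:lse}
Let
$$
f(x)=\ln(e^{x_1}+e^{x_2}),\qquad C=\{x\in\R^2_+:\ x_1x_2\ge1\},\qquad\lambda_k=\frac2{k+2},\qquad x^0=(5,1).
$$
With $s_k:=x_1^k-x_2^k$, the unique answer of the oracle is $p^k=(e^{-s_k/2},e^{s_k/2})$. Hence
$$
s_{k+1}=(1-\lambda_k)s_k-2\lambda_k\sinh(s_k/2),
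$$
and $|s_1|=2\sinh2>7$. Suppose that $k\ge1$ and $S:=|s_k|\ge2k+5$. Then $2\lambda_k\ge8/S$. Also $\sinh(S/2)\ge S^2/3$, because this holds at $S=7$ and $\sinh(S/2)/S^2$ increases for $S\ge4$. Therefore
$$
|s_{k+1}|\ge\frac{8\sinh(S/2)}S-S\ge\frac{5\sinh(S/2)}{S}\ge S+2 .
$$
By induction, these inequalities hold for all $k\ge1$, so $|s_k|$ grows like a tower of exponentials. The first values are $s_1\approx-7.25$, $s_2\approx22.6$, $s_3\approx-4.1\cdot10^4$ and $s_4>10^{8800}$.
\end{example}

\begin{example}
For $n\ge2$, consider the sets $\{x\in\R^n_+:\ x_1\cdots x_n\ge1\}$ and $\{X\in\mathbb S^n_+:\ \det X\ge1\}$, where $\mathbb S^n_+$ is the positive semidefinite cone. Their asymptotic cones are $\R^n_+$ and $\mathbb S^n_+$. Adding a nonzero element of the cone strictly increases the product or the determinant, so neither set has a boundary half-line. By Theorem~\ref{th:div2}, on each of them every open-loop rule diverges for some admissible objective with bounded gradient.
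\end{example}

\begin{example}
Let $h:\R^m\to\R$ be convex with $h(u)/\|u\|\to\infty$ as $\|u\|\to\infty$, and let $C=\{(u,t):\ h(u)\le t\}$. Then $C_\infty$ is the vertical half-line, and $C$ has no boundary half-line. By Theorem~\ref{th:main},
$$
C\text{ is safe}\quad\Longleftrightarrow\quad\liminf_{\|u\|\to\infty}\frac{h(u)}{\|u\|^2}>0 .
$$
Thus quadratic growth, which Sun and Bach \cite{SB} assume for objectives of the form $\varphi(u)+t$, suffices for all admissible objectives. For this class it cannot be weakened by any unbounded factor, however slowly that factor grows.
\end{example}

The last example shows that strong convexity, which suffices in Theorem~\ref{th:ray}, does not suffice when $\dim C_\infty=2$. This is so even for condition numbers arbitrarily close to one.

\begin{example}
Fix $(\lambda_k)$ and $\delta>0$. We shall choose $0=T_0<T_1<\cdots$ tending to infinity and $\delta=\sigma_0>\sigma_1>\cdots$ tending to zero. Let $W:\R\to\R$ be the concave function with $W(0)=0$, slope $1+\sigma_0$ on $(-\infty,T_1]$, and slope $1+\sigma_j$ on $[T_j,T_{j+1}]$. Put
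$$
C:=\{(\xi,\zeta):\ |\xi|\le W(\zeta)\},\qquad f(\xi,\zeta):=\frac{\xi^2}2+\int_0^\zeta(W(r)+1)\,dr .
$$
Then $f$ is $1$-strongly convex, and $\nabla f=(\xi,W(\zeta)+1)$ is $(1+\delta)$-Lipschitz. The cone $C_\infty=\{|\xi|\le\zeta\}$ is self-dual, so {\bf (B)} holds. At $x^k=(\xi_k,\zeta_k)\in C$ with $\xi_k\ne0$, put
$$
\rho_k:=\frac{W(\zeta_k)+1}{|\xi_k|}-1>0 .
$$
The subproblem amounts to minimizing $(1+\rho_k)\zeta-W(\zeta)$ over $\zeta\ge0$. If $\sigma_{k+2}<\rho_k<\sigma_{k+1}$, its unique solution is $p^k=(-\operatorname{sign}(\xi_k)W(T_{k+2}),\,T_{k+2})$.

Let $\sigma_1:=\delta/2$ and $x^0:=(W(T_1),T_1)$, with $T_1$ so large that $\rho_0<\sigma_1$. Suppose that the parameters with index at most $k+1$ are chosen, and that $\xi_k\neq0$, $\zeta_k\le T_{k+1}$ and $\rho_k<\sigma_{k+1}$. Set $\sigma_{k+2}:=\rho_k/2$, and let $T_{k+2}\to\infty$. Eventually $\zeta_{k+1}\in[T_{k+1},T_{k+2}]$, and both $W(\zeta_{k+1})$ and $|\xi_{k+1}|$ equal $\lambda_k(1+\sigma_{k+1})T_{k+2}+O(1)$. Hence $\rho_{k+1}\to0$. We can therefore fix $T_{k+2}\ge T_{k+1}+1$ with $\zeta_{k+1}\in[T_{k+1},T_{k+2}]$ and $\rho_{k+1}<\sigma_{k+2}$. This completes the induction. Since $\sigma_{k+2}<\sigma_{k+1}/2$, we have $\sigma_j\to0$, and the run satisfies $\zeta_k\ge T_k\to\infty$.
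\end{example}

\section{Conclusions}\label{sec:con}

On compact sets, open-loop and descent step sizes give the same basic guarantee. On the class of problems introduced in \cite{FS}, they do not. Under {\bf (H)}, an open-loop rule solves every convex problem of the class exactly when the constraint set lies in a paraboloid, and this criterion is the same for all rules. On other sets satisfying {\bf (H)}, a general guarantee requires step sizes that react to the run, as the one in \cite{FS} does.

Two points remain open. For an exact oracle in dimension $n\ge3$, Remark~\ref{re:cone} and Corollary~\ref{co:pert} do not classify every individual set that has a boundary half-line. Also, as in \cite{FS}, the constant in our rate $O(1/k)$ depends on $\sup_k\|p^k-x^k\|$, which we have proved finite but have not estimated.

\end{document}
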